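# A short proof of strong convergence for the viscosity subgradient-like extragradient implicit rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the strong convergence theorem in [1] for the modified viscosity subgradient-like extragradient implicit rule. The rule solves a system of variational inequalities on a closed convex set $C$ in a Hilbert space $H$, under a variational inequality constraint and a fixed-point constraint for an asymptotically nonexpansive mapping $T$. One inequality yields both boundedness and convergence. We keep the parameter conditions of [1] and remove its hypothesis $T^nx_n-T^{n+1}x_n\to0$. As in the original proof, the cost operator is pseudomonotone on $H$ and continuous at the points of $C$, and its restriction to $C$ is uniformly continuous with weakly sequentially lower semicontinuous norm. An example shows that the theorem fails if pseudomonotonicity or continuity is required only of the restriction to $C$.

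## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $P_C$ is the metric projection onto $C$. We write $\to$ for strong and $\rightharpoonup$ for weak convergence. A mapping $T:C\to C$, with fixed-point set $\mathrm{Fix}(T)$, is *asymptotically nonexpansive* if there are numbers $\theta_n\ge0$ with $\theta_n\to0$ and
$$\|T^nu-T^nv\|\le(1+\theta_n)\|u-v\|,\qquad u,v\in C,\ n\ge1.$$
For $A:H\to H$, the variational inequality problem (VIP) has the solution set
$$\mathrm{VI}(C,A)=\{u\in C:\langle Au,v-u\rangle\ge0\ \ \forall v\in C\}.$$

Given $B_1,B_2:C\to H$ and $\rho_1,\rho_2>0$, the general system of variational inequalities (GSVI) asks for $(u^*,v^*)\in C\times C$ with
$$\langle\rho_1B_1v^*+u^*-v^*,v-u^*\rangle\ge0,\qquad\langle\rho_2B_2u^*+v^*-u^*,v-v^*\rangle\ge0\qquad\forall v\in C.$$
By the characterization of $P_C$, this means that $v^*=P_C(I-\rho_2B_2)u^*$ and that $u^*$ is a fixed point of
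$$G:=P_C(I-\rho_1B_1)P_C(I-\rho_2B_2).$$

Cai, Shehu and Iyiola [3] approximated a point of $\mathrm{Fix}(T)\cap\mathrm{Fix}(G)$ by a viscosity implicit rule. Thong and Hieu [13] used a subgradient extragradient method with line search for a monotone VIP with a fixed-point constraint. Reich et al. [10] treated pseudomonotone, uniformly continuous operators by a line search followed by a projection onto a cut of $C$.

These methods were combined in [1]. The main result there, Theorem 3.6, says that the combined rule converges strongly to the solution of a hierarchical variational inequality (HVI) over
$$\Omega:=\mathrm{Fix}(T)\cap\mathrm{Fix}(G)\cap\mathrm{VI}(C,A),$$
provided that the iterates satisfy $T^nx_n-T^{n+1}x_n\to0$. Its proof establishes boundedness, derives three further estimates, and then treats two cases, the second by Maingé's lemma [8].

We prove the theorem from a single estimate, inequality (8) below, without the case distinction and without the proviso on the iterates. The assumptions are listed at the start of Section 3. Beyond elementary Hilbert space theory, only Banach's contraction principle is used without proof.

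Section 2 proves the two auxiliary lemmas. Section 3 contains the algorithm and the convergence proof. Section 4, which that proof does not use, shows by example how the hypothesis on $A$ in [1] has to be read.

## 2. Preliminaries

An operator $\Psi$ is called, on a given set,

- *pseudomonotone* if $\langle\Psi u,v-u\rangle\ge0$ implies $\langle\Psi v,v-u\rangle\ge0$;
- *$\eta$-strongly monotone* if $\langle\Psi u-\Psi v,u-v\rangle\ge\eta\|u-v\|^2$;
- *$\beta$-inverse-strongly monotone* if $\langle\Psi u-\Psi v,u-v\rangle\ge\beta\|\Psi u-\Psi v\|^2$.

Here $u,v$ range over the set and $\eta,\beta>0$.

The projection $P_C$ is nonexpansive. It is characterized by the first of the following inequalities, which implies the second:
$$\langle v-P_Cv,u-P_Cv\rangle\le0,\qquad\|P_Cv-u\|^2+\|P_Cv-v\|^2\le\|v-u\|^2\qquad(v\in H,\ u\in C).\tag{1}$$
For a convex combination $w=\sum a_iv_i$ and any $p\in H$,
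$$\|w-p\|^2+\sum a_i\|v_i-w\|^2=\sum a_i\|v_i-p\|^2.\tag{2}$$

We use three conditions on $A:H\to H$.

- **(A1)** $A$ is pseudomonotone on $H$.
- **(A2)** $A$ is continuous at each point of $C$, and $A|_C$ is uniformly continuous.
- **(A3)** $\|Az\|\le\liminf\|Au_n\|$ whenever $u_n\in C$ and $u_n\rightharpoonup z$.

Under (A2), $A$ is bounded on each bounded subset of $C$. Indeed, the points of such a set can be joined to one chosen point of $C$ by a fixed number of short segments in $C$, along each of which $A$ changes by at most $1$.

The next two lemmas are known. For the first, see [5, 7]. In the second, (i) is Minty's lemma [4], and the proof of (ii) condenses a perturbation argument used in [1, 2, 14].

**Lemma 2.1.** *Let $S:C\to C$ be asymptotically nonexpansive. If $v_n\in C$, $v_n\rightharpoonup z$ and $v_n-Sv_n\to0$, then $Sz=z$. Moreover, $\mathrm{Fix}(S)$ is closed and convex.*

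*Proof.* Since $S$ is Lipschitzian, $v_n-S^mv_n\to0$ for each $m$. With $R=\limsup\|v_n-z\|^2$, weak convergence gives
$$R+\|z-S^mz\|^2=\limsup_n\|v_n-S^mz\|^2=\limsup_n\|S^mv_n-S^mz\|^2\le(1+\theta_m)^2R.$$
Hence $S^mz\to z$, and $Sz=z$ by continuity. If instead $z$ is the midpoint of fixed points $u,v$, then (2) with $p=S^mz$ gives the same bound with $R=\|u-z\|^2$, so again $Sz=z$. The closed set $\mathrm{Fix}(S)$ is therefore convex. ∎

**Lemma 2.2.** *Assume (A1)–(A3), and let $\lambda>0$.*

(i) *$\mathrm{VI}(C,A)=\{z\in C:\langle Ax,x-z\rangle\ge0\ \forall x\in C\}$. In particular, this set is closed and convex.*

(ii) *If $w_n\in C$, $w_n\rightharpoonup z$, $y_n=P_C(w_n-\lambda Aw_n)$ and $w_n-y_n\to0$, then $z\in\mathrm{VI}(C,A)$.*

*Proof.* (i) Pseudomonotonicity gives "$\subset$". For "$\supset$", take $x=z+t(v-z)$ with $v\in C$, divide by $t$, and let $t\downarrow0$.

(ii) Suppose not. Then $Az\ne0$, and by (i) there is $x\in C$ with $\langle Ax,x-z\rangle<0$. Since $w_n\rightharpoonup z$ and $A$ is continuous at $x$, there are $\varepsilon>0$ and $n_0$ such that $\langle Ay,y-w_n\rangle<0$ whenever $\|y-x\|\le\varepsilon$ and $n\ge n_0$. For these $y$ and $n$, (A1) gives $\langle Aw_n,y-w_n\rangle<0$. Taking the supremum over $y$ and then using (1), we get
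$$\varepsilon\|Aw_n\|\le\langle Aw_n,w_n-x\rangle\le\langle Aw_n+\lambda^{-1}(y_n-x),\,w_n-y_n\rangle\to0.$$
By (A3), $Az=0$, a contradiction. ∎

## 3. Main Results

We work under the standing assumptions of [1].

- $T:C\to C$ is asymptotically nonexpansive with sequence $\{\theta_n\}$, and $A:H\to H$ satisfies (A1)–(A3).
- $B_1,B_2:C\to H$ are $\alpha$- and $\beta$-inverse-strongly monotone, $\rho_1\in(0,2\alpha)$, $\rho_2\in(0,2\beta)$, and $\Omega\ne\emptyset$.
- $F:C\to H$ is $\eta$-strongly monotone and $\kappa$-Lipschitzian, $\rho\in(0,2\eta/\kappa^2)$, and $f:C\to H$ is $\delta$-Lipschitzian with $0\le\delta<\tau:=1-\sqrt{1-\rho(2\eta-\rho\kappa^2)}$.
- $\alpha_n\in(0,1]$, $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\theta_n/\alpha_n\to0$.
- $\sigma_n\in[0,1]$ and $0<\liminf\sigma_n\le\limsup\sigma_n<1$.

In [1], the operator $A:H\to H$ is described as "pseudomonotone and uniformly continuous on $C$". The proof there, around its formula (15), applies both pseudomonotonicity and continuity to points that may lie outside $C$. Conditions (A1) and (A2) make this explicit. By Example 4.1, the theorem is false if either property is asked only of $A|_C$.

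Expanding squares shows that $I-\rho_1B_1$ and $I-\rho_2B_2$ are nonexpansive, so $G$ is nonexpansive. It also shows that $I-\rho F$ is $(1-\tau)$-Lipschitzian. Hence
$$I-a\rho F=(1-a)I+a(I-\rho F)\ \text{ is }(1-a\tau)\text{-Lipschitzian for }a\in[0,1].\tag{3}$$

**Algorithm 3.1** ([1]). Fix $\mu>0$, $s,\ell\in(0,1)$, $\lambda\in(0,1/\mu)$ and $x_1\in C$. Pass from $x_n$ to $x_{n+1}$ as follows.

*Step 1.* Find $w_n\in C$ with $w_n=(1-\sigma_n)x_n+s\sigma_nGw_n+(1-s)\sigma_nT^nx_n$.

*Step 2.* Put $y_n=P_C(w_n-\lambda Aw_n)$ and $r_n=w_n-y_n$.

*Step 3.* Put $t_n=w_n-\tau_nr_n$, where $\tau_n$ is the largest of $1,\ell,\ell^2,\dots$ for which
$$\langle Aw_n-A(w_n-\tau_nr_n),r_n\rangle\le\tfrac\mu2\|r_n\|^2.\tag{4}$$

*Step 4.* Put $z_n=P_{C_n}w_n$ and $x_{n+1}=P_C[\alpha_nf(x_n)+(I-\alpha_n\rho F)T^nz_n]$, where
$$C_n=\Big\{u\in C:\ \frac{\tau_n}{2\lambda}\|r_n\|^2\le\langle At_n,w_n-u\rangle\Big\}.\tag{5}$$

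Step 1 has a unique solution, because its right side is an $s$-contraction of $C$ in the variable $w_n$. The search in Step 3 stops at once if $r_n=0$, and otherwise stops by continuity. The closed convex set $C_n$ is nonempty by the next lemma.

**Lemma 3.2.** *We have $\mathrm{VI}(C,A)\subset C_n$. Along any subsequence on which $w_n$ is bounded and $w_n-z_n\to0$, we have $r_n\to0$.*

*Proof.* By (1), $\langle Aw_n,r_n\rangle\ge\|r_n\|^2/\lambda$. Together with (4) and $\mu<1/\lambda$, this gives $\langle At_n,r_n\rangle\ge\|r_n\|^2/(2\lambda)$. For $p\in\mathrm{VI}(C,A)$ we have $\langle At_n,t_n-p\rangle\ge0$, so
$$\langle At_n,w_n-p\rangle\ge\tau_n\langle At_n,r_n\rangle\ge\frac{\tau_n}{2\lambda}\|r_n\|^2.$$
Thus $p\in C_n$.

Along the subsequence, $Aw_n$, $y_n$, $t_n$ and $At_n$ are bounded. Since $z_n\in C_n$ and $\tau_n\le1$,
$$\|\tau_nr_n\|^2\le2\lambda\langle At_n,w_n-z_n\rangle\to0.$$
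This settles the indices with $\tau_n=1$. At the other indices the step $\tau_n/\ell\le1$ failed (4), so
$$\tfrac\mu2\|r_n\|\le\|Aw_n-A(w_n-\ell^{-1}\tau_nr_n)\|.$$
The right side tends to $0$ by uniform continuity on $C$. ∎

**Theorem 3.3.** *Under the standing assumptions, the sequence $\{x_n\}$ of Algorithm 3.1 converges strongly to the unique solution $x^*\in\Omega$ of the HVI*
$$\langle(\rho F-f)x^*,p-x^*\rangle\ge0\qquad\forall p\in\Omega.\tag{6}$$

*Proof.* By Lemmas 2.1 and 2.2, $\Omega$ is closed and convex. The solutions of (6) are the fixed points of $P_\Omega(I-\rho F+f)$, which is a $(1-\tau+\delta)$-contraction of $C$. So $x^*$ exists and is unique. Put
$$d=(f-\rho F)x^*,\quad\gamma=\tfrac12(\tau-\delta),\quad k_n=1+\theta_n,\quad\Gamma_n=\|x_n-x^*\|^2,\quad b_n=2\langle d,x_{n+1}-x^*\rangle,$$
and collect the residuals in
$$D_n=\|x_n-w_n\|^2+\|Gw_n-w_n\|^2+\|T^nx_n-w_n\|^2+\|z_n-w_n\|^2.$$
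Choose $c\in(0,\frac14)$ such that the weights $1-\sigma_n$, $s\sigma_n$ and $(1-s)\sigma_n$ are eventually at least $4c$. We consider only $n$ so large that this holds, that $\alpha_n\le\frac12$, and that $k_n^4(1-2\gamma\alpha_n)\le1-\gamma\alpha_n$. The last requirement can be met because $\theta_n=o(\alpha_n)$.

**Step 1. The basic inequality.** Applying (2) to the convex combination that defines $w_n$, we get
$$\|w_n-x^*\|^2+4c\big(D_n-\|z_n-w_n\|^2\big)\le s\sigma_n\|w_n-x^*\|^2+(1-s\sigma_n)k_n^2\Gamma_n.$$
Subtract $s\sigma_n\|w_n-x^*\|^2$ and divide by $1-s\sigma_n\in(0,1]$. Then apply (1) to the set $C_n$, which contains $x^*$. The result is
$$\|z_n-x^*\|^2+4cD_n\le k_n^2\Gamma_n.\tag{7}$$

Next write $x_{n+1}=P_C(x^*+\alpha_nd+v_n)$, where
$$v_n=\alpha_n\big(f(x_n)-f(x^*)\big)+(I-\alpha_n\rho F)T^nz_n-(I-\alpha_n\rho F)x^*.$$
By (3), $\|v_n\|\le\alpha_n\delta\|x_n-x^*\|+(1-\alpha_n\tau)k_n\|z_n-x^*\|$. Since $\alpha_n\delta+(1-\alpha_n\tau)=1-2\gamma\alpha_n\le1$, convexity of the square and (7) give
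$$\|v_n\|^2\le\alpha_n\delta\,\Gamma_n+(1-\alpha_n\tau)k_n^2\|z_n-x^*\|^2\le(1-\gamma\alpha_n)\Gamma_n-2cD_n.$$
By (1), $2\Gamma_{n+1}\le2\langle\alpha_nd+v_n,x_{n+1}-x^*\rangle\le\alpha_nb_n+\|v_n\|^2+\Gamma_{n+1}$. Therefore
$$\Gamma_{n+1}+2cD_n\le(1-\gamma\alpha_n)\Gamma_n+\alpha_nb_n.\tag{8}$$

If $\Gamma_{n+1}>\Gamma_n$, then (8) gives $\gamma\Gamma_{n+1}\le b_n\le2\|d\|\Gamma_{n+1}^{1/2}$. So in all cases $\Gamma_{n+1}\le\max\{\Gamma_n,4\|d\|^2/\gamma^2\}$. Thus $\{x_n\}$ and $\{b_n\}$ are bounded, and by (7) so are $\{z_n\}$ and $\{T^nz_n\}$. In particular,
$$\|x_{n+1}-T^nz_n\|\le\alpha_n\|f(x_n)-\rho FT^nz_n\|\to0.\tag{9}$$

**Step 2. If $D_{n-1}+D_n\to0$ along a subsequence, then $\limsup b_n\le0$ along it.** Write $\approx$ between two vectors whose difference tends to $0$ along the subsequence. The powers of $T$ have a common Lipschitz constant. Hence the definition of $D_m$ and (9) give, for both $m=n-1$ and $m=n$,
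$$x_m\approx w_m\approx Gw_m\approx z_m\approx T^mx_m\approx T^mz_m\approx x_{m+1}.$$
Consequently
$$Tx_n\approx T(T^{n-1}x_{n-1})=T^nx_{n-1}\approx T^nx_n\approx x_n,$$
and $w_n\approx y_n$ by Lemma 3.2. By Lemma 2.1, applied to $T$ and to $G$, and by Lemma 2.2(ii), every weak cluster point $z$ of $x_{n+1}$ along the subsequence lies in $\Omega$. It therefore satisfies $\langle d,z-x^*\rangle\le0$ by (6). Since $\{x_n\}$ is bounded, the claim follows.

**Step 3. Convergence.** Put $E_n=\Gamma_n+cD_{n-1}$. Since $1-\gamma\alpha_n\ge\frac12$, inequality (8) gives
$$E_{n+1}\le(1-\gamma\alpha_n)E_n+\alpha_n\xi_n,\qquad\xi_n:=b_n-\frac{c\,(D_{n-1}+D_n)}{2\alpha_n}.$$
Fix $\varepsilon>0$, and suppose that $\xi_n>\gamma\varepsilon$ for infinitely many $n$. Along these indices $b_n>\gamma\varepsilon$ and $D_{n-1}+D_n\le2\alpha_nb_n/c\to0$, contrary to Step 2. So for all large $n$,
$$E_{n+1}-\varepsilon\le(1-\gamma\alpha_n)(E_n-\varepsilon).$$
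Since $\sum\alpha_n=\infty$, iteration gives $\limsup E_n\le\varepsilon$. Hence $\|x_n-x^*\|^2\le E_n\to0$. ∎

**Remark 3.4.** The proof relates to earlier work as follows.

(i) Theorem 3.3 is [1, Theorem 3.6] without the hypothesis $T^nx_n-T^{n+1}x_n\to0$. Inequality (8) replaces the first four steps of the original proof, and Step 3 replaces both of its cases. Maingé's lemma is not needed. Neither is the error bound for $\mathrm{dist}(w_n,C_n)$, since it is enough to put $u=z_n$ in (5).

(ii) The principle that $b_n$ need only be controlled where the residual is small underlies the lemmas of Maingé [8], Saejung and Yotkaew [11], and He and Yang [6]. Dividing the residual by $\alpha_n$ to obtain a recursion of Xu's type [15] is also a known device.

(iii) Deducing $x_n\approx Tx_n$ from two consecutive indices is a classical argument; see Schu [12]. Here it has to work along a subsequence, and this is the purpose of the term $cD_{n-1}$ in $E_n$. Delayed terms of this kind are familiar from reflected gradient methods [9].

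## 4. Examples

The following example shows that (A1) and (A2) cannot be confined to $A|_C$. It combines two known ideas: positive scalar multiples of a skew operator are pseudomonotone (see [2, Example 2.1]), and a positive commutator gives a Lyapunov function, as in the Putnam–Kato theory.

**Example 4.1.** *There are data for which $A|_C$ is Lipschitzian and pseudomonotone, $T=I$, and every standing assumption except (A1) holds, but $\{x_n\}$ does not converge strongly to a point of $\Omega$. The same is true with (A2) in place of (A1).*

**The operator.** Let $X=\ell_2$, with basis $e_1,e_2,\dots$ and right shift $U$. Put
$$J=\tfrac12(U-U^*),\qquad M=\sum_{k\ge0}2^{-k-1}(J^k)^*(U+U^*)J^k,\qquad V(x)=\langle Mx,x\rangle.$$
Then $J^*=-J$, $\|J\|\le1$, $M^*=M$ and $\|M\|\le2$. Since $2\langle(U+U^*)x,Jx\rangle=\langle x,e_1\rangle^2$, we have
$$q(x):=2\langle Mx,Jx\rangle=\sum_{k\ge0}2^{-k-1}\langle x,J^ke_1\rangle^2.$$
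The vectors $J^ke_1$ span the finitely supported sequences. Hence $q(x)>0$ and $Jx\ne0$ for $x\ne0$, and a bounded sequence on which $q\to0$ is weakly null. Define
$$g(x)=q(x)\sum_{k\ge1}2^{-k}\max\{0,\tfrac18-\|U^{*k}x\|\}.$$
This function is Lipschitzian on bounded sets. Since $U^{*k}x\to0$, it satisfies $0<g(x)\le q(x)$ for $x\ne0$.

Let $H=X\oplus\mathbb Re_0$ with $\|e_0\|=1$, and let $C=\{x\in X:\|x\|\le2\}$. For $x\in C$ put
$$A_0x=\varepsilon g(x)Jx,\qquad Ax=A_0x+\sqrt{1-\|A_0x\|^2}\;e_0.$$
Here $\varepsilon\in(0,\frac1{400}]$ is so small that $A_0$ is $\frac14$-Lipschitzian on $C$; it will be decreased once more below. Then $A$ is Lipschitzian on $C$, and (A3) holds because $\|Ax\|=1$. For $x,y\in C$,
$$\langle Ax,y-x\rangle=\varepsilon g(x)\langle Jx,y\rangle,\qquad\langle Ay,y-x\rangle=\varepsilon g(y)\langle Jx,y\rangle.$$
So $A$ is pseudomonotone on $C$, and $\mathrm{VI}(C,A)=\{0\}$.

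The extension $A\circ P_C$ to $H$ satisfies (A2). The extension given by $Ay=y-P_Cy$ for $y\notin C$ satisfies (A1), because $I-P_C$ is monotone and $\langle y-P_Cy,y-x\rangle>0$ for $y\notin C$, $x\in C$. The algorithm evaluates $A$ only on $C$, so both extensions produce the same iterates.

**The iteration.** Take $T=F=I$, $B_1=B_2=0$, $f\equiv e_1$, $\theta_n=0$, $\rho=\lambda=1$ and $\mu=s=\ell=\sigma_n=\frac12$. Then $\Omega=\{0\}$ and $w_n=x_n$.

Suppose that $x_n=x$ with $0<\|x\|\le1$, and put $a=\varepsilon g(x)$. Then $y_n=y:=x-aJx$, and (4) holds with $\tau_n=1$. The half-space of $X$ defined by the inequality in (5) contains $0$, by the first part of Lemma 3.2, which uses only $A|_C$. So the projection of $x$ onto this half-space has norm at most $1$ and equals $z_n$. Explicitly,
$$z_n=Zx:=x-bJy,\qquad b=b(x)=\frac a2\cdot\frac{g(x)}{g(y)}\cdot\frac{\|Jx\|^2}{\|Jy\|^2}.$$
We have $\|y-x\|\le\varepsilon g(x)$ and $\|Jy-Jx\|\le a\|Jx\|$. Hence the last two ratios are $1+O(\varepsilon)$, uniformly in $x$. For small $\varepsilon$ we obtain
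$$a/4\le b\le a,\qquad\|Zx-x\|\le2b\le2\varepsilon g(x).\tag{10}$$
With $Z0=0$ and $b(0)=0$, the map $Z$ is a continuous self-map of the closed unit ball of $X$. On this ball the algorithm reads
$$x_{n+1}=\alpha_ne_1+(1-\alpha_n)Zx_n.\tag{11}$$

**Orbits of $Z$.** From $Zx-x=-bJx+abJ^2x$ and $b\le a\le\varepsilon q(x)$ we get
$$V(Zx)\le V(x)-bq(x)+4ab+8b^2\le V(x)-\tfrac12bq(x),$$
$$\|Zx\|^2\ge\|x\|^2-2ab\ge\|x\|^2-2\varepsilon bq(x).$$
Let $\frac13<\|u_0\|\le1$ and $u_m=Z^mu_0$. Since $|V|\le2$ on the unit ball, summation gives
$$\sum_mb(u_m)q(u_m)\le8,\qquad\|u_m\|^2\ge\tfrac19-16\varepsilon\ge\tfrac1{16}.$$
Suppose that $\inf q(u_m)>0$. Then $\sum b(u_m)<\infty$, so by (10) $u_m$ converges to some $u\ne0$. But then $\liminf b(u_m)\ge\varepsilon g(u)/4>0$, a contradiction. Hence $u_m\rightharpoonup0$ along a subsequence.

Along this subsequence, $\liminf\|U^{*k}u_m\|\ge\frac14$ for each $k$. Since $U^*e_1=0$, it follows that
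$$g\big((1-t)e_1+tu_m\big)\to0\qquad\text{for each }t\in[\tfrac12,1].\tag{12}$$

**The parameters $\alpha_n$.** Fix $N\ge1$ and put $\omega=1-\frac1{2N}$, so that $\frac12\le\omega^N\le e^{-1/2}<\frac23$. Starting at $u_m$, perform $N$ steps of (11) with parameter $\frac1{2N}$. By (10), (12) and induction on $i\le N$, the $i$-th point is
$$(1-\omega^i)e_1+\omega^iu_m+o(1)$$
as $m\to\infty$ along the subsequence. The first coordinate of the last point therefore tends to $1-\omega^N>\frac13$.

So, for a suitable $m$, taking $m$ steps with parameter $0$ and then $N$ steps with parameter $\frac1{2N}$ leads from $u_0$ to another point with norm in $(\frac13,1]$. By continuity, the parameter $0$ can be replaced by a small number in $(0,\frac1{2N}]$.

Start at $x_1=e_1$ and concatenate such blocks for $N=1,2,\dots$. Then $\alpha_n>0$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$, while $\|x_n\|>\frac13$ for infinitely many $n$. Since $\Omega=\{0\}$, this proves the assertion. ∎

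## References

[1] The source article, which introduces the modified viscosity subgradient-like extragradient implicit rule with line-search process for a GSVI with VIP and fixed-point constraints; Algorithm 3.1 and Theorem 3.6. (The copy used carries no author or publication data.)

[2] R. I. Boţ, E. R. Csetnek, P. T. Vuong, The forward-backward-forward method from continuous and discrete perspective for pseudo-monotone variational inequalities in Hilbert spaces, arXiv:1808.08084.

[3] G. Cai, Y. Shehu, O. S. Iyiola, Strong convergence results for variational inequalities and fixed point problems using modified viscosity implicit rules, Numer. Algorithms 77 (2018).

[4] R. W. Cottle, J. C. Yao, Pseudo-monotone complementarity problems in Hilbert space, J. Optim. Theory Appl. 75 (1992).

[5] K. Goebel, W. A. Kirk, A fixed point theorem for asymptotically nonexpansive mappings, Proc. Amer. Math. Soc. 35 (1972).

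[6] S. He, C. Yang, Solving the variational inequality problem defined on intersection of finite level sets, Abstr. Appl. Anal. 2013, Article ID 942315.

[7] P.-K. Lin, K.-K. Tan, H.-K. Xu, Demiclosedness principle and asymptotic behavior for asymptotically nonexpansive mappings, Nonlinear Anal. 24 (1995).

[8] P.-E. Maingé, Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization, Set-Valued Anal. 16 (2008).

[9] Y. Malitsky, Projected reflected gradient methods for monotone variational inequalities, SIAM J. Optim. 25 (2015).

[10] S. Reich, D. V. Thong, Q.-L. Dong, X.-H. Li, V. T. Dung, New algorithms and convergence theorems for solving variational inequalities with non-Lipschitz mappings, Numer. Algorithms 87 (2021).

[11] S. Saejung, P. Yotkaew, Approximation of zeros of inverse strongly monotone operators in Banach spaces, Nonlinear Anal. 75 (2012).

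[12] J. Schu, Iterative construction of fixed points of asymptotically nonexpansive mappings, J. Math. Anal. Appl. 158 (1991).

[13] D. V. Thong, D. V. Hieu, Inertial subgradient extragradient algorithms with line-search process for solving variational inequality problems and fixed point problems, Numer. Algorithms 80 (2019).

[14] P. T. Vuong, On the weak convergence of the extragradient method for solving pseudo-monotone variational inequalities, J. Optim. Theory Appl. 176 (2018).

[15] H.-K. Xu, Iterative algorithms for nonlinear operators, J. London Math. Soc. 66 (2002).
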